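# An exponential worst-case gap between rank-constrained and semidefinite sensor localization on triangulated spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensors on the unit sphere can be located from noisy distances by fitting a Gram matrix of rank three, or by solving the semidefinite (SDP) relaxation that omits the rank constraint. This paper asks how much accuracy the omission can cost when the measured pairs are the edges of a triangulation with $n$ vertices. For noiseless data, we show that three anchors make the relaxation exact, with probability tending to one, on the Delaunay triangulation of uniformly random points. For noisy data, we assume that three anchors are well spread, that the edges have comparable lengths and are never nearly collinear at a vertex, and that the squared lengths satisfy the cycle inequalities with a margin. If the anchors surround the center of the sphere, the relaxation amplifies relative errors in the edge lengths by a bounded factor. If they lie in a fixed cap smaller than a hemisphere, the relaxation is still exact, but its worst-case amplification is $\exp(\Theta(n^{1/3}))$. With the rank constraint, the amplification is bounded in both cases.

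**Keywords:** rank constrained optimization, semidefinite relaxation, spherical sensor localization, error bound, universal rigidity.

## 1 Introduction

Let $x_1,\dots,x_n$ be points of the unit sphere $\mathbb S^2\subset\Re^3$. The anchors $x_a$, $a\in\mathcal A$, are known, and approximate spherical distances $d_{ij}$ are given for the pairs $ij$ in a set $\mathcal E$. We compare the problem

$$\min\Big\{\sum_{ij\in\mathcal E}(Y_{ij}-\cos d_{ij})^2:\ W\in\mathcal W,\ \operatorname{rank}(W)\le3\Big\}\tag{1.1}$$

with the SDP relaxation

$$\min\Big\{\sum_{ij\in\mathcal E}|Y_{ij}-\cos d_{ij}|:\ W\in\mathcal W\Big\},\tag{1.2}$$

where

$$\mathcal W:=\left\{W=\begin{bmatrix}I_3&X^T\\X&Y\end{bmatrix}\succeq0:\ Y_{ii}=1\ \ \forall i,\quad X_a=x_a^T\ \ \forall a\in\mathcal A\right\}.$$

In both cases sensor $i$ is estimated by normalizing the row $X_i$. Up to notation and the alignment of the anchors, these are problems (6.2) and (6.5) of Liu, Lu, Chen and Dai [8]. They treat the rank constraint by a penalty on the trailing eigenvalues, and they find numerically that this is usually more accurate than the relaxation. We ask how large the difference can be, and what decides it.

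The relaxation goes back to Biswas and Ye [1], and its theory has been developed mostly in Euclidean space. It is exact when the network has only one realization in all dimensions [12], which is the case for generic trilateration graphs [16]. For certain triangulation graphs, exactness is obtained in [13] by adding an objective that stretches unmeasured pairs. For random geometric graphs above the connectivity threshold, Javanmard and Montanari [7] bound the noise amplification of a related SDP by a polynomial, using the many large cliques of these graphs. The role of the convex hull of the anchors is known for the weaker second-order cone relaxation [14]. Recent work shows that extra dimensions also remove spurious local minimizers when all Euclidean distances are known [4, 17].

We study networks in which $\mathcal E$ is the edge set of a triangulation. These have only $3n-6$ measurements and need not contain any clique of size four, so the arguments based on cliques or trilateration do not apply. Our contributions are the following.

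- With noiseless data and three independent anchors, (1.2) is exact unless a convex cycle of edges encloses the anchors (Theorem 3.1). In particular, it is exact with high probability on random Delaunay triangulations.
- Under Assumption 2.1 below, we determine the worst-case noise amplification of the relaxation. It is $O(1)$ if the anchors surround the center, and $\exp(\Theta(n^{1/3}))$ if they lie in a fixed cap smaller than a hemisphere (Theorems 4.1–4.3).
- Under the same assumption, the rank constraint reduces the amplification to $O(1)$ wherever the anchors are (Theorem 5.1).

To our knowledge, neither the exponent $1/3$ nor an exponential separation of the two models on such networks has been obtained before. The noise bounds are asymptotic and worst-case, and they do not cover the dense networks tested in [8].

Section 2 contains the assumptions and some basic identities. Section 3 treats noiseless data. Sections 4 and 5 give the error bounds without and with the rank constraint.

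## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Throughout, $\mathcal E$ is the edge set of a geodesic triangulation of $\mathbb S^2$ with vertices $x_1,\dots,x_n$. Each face is the intersection of $\mathbb S^2$ with the cone spanned by three linearly independent vertices.

We regard $\Re^3$ as a coordinate subspace of $\Re^q$, $q\ge3$, with orthogonal projection $P$. A *configuration* is a family of unit vectors $u_1,\dots,u_n\in\Re^q$ with $u_a=x_a$ for $a\in\mathcal A$. The elements of $\mathcal W$ are exactly the Gram matrices of $e_1,e_2,e_3,u_1,\dots,u_n$, and the rank is three if and only if all $u_i$ lie in $\Re^3$. The estimate of sensor $i$ is $\hat x_i:=Pu_i/\|Pu_i\|$, or any unit vector if $Pu_i=0$. Note that $\|\hat x_i-x_i\|\le2\|Pu_i-x_i\|$.

**Definition 2.1.** A configuration is *$\delta$-feasible* if

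$$\big|\,\|u_i-u_j\|^2-\|x_i-x_j\|^2\big|\le\delta\|x_i-x_j\|^2,\qquad\forall ij\in\mathcal E.$$

We denote by $e_{\rm sdp}(\delta)$ the supremum of $\max_i\|\hat x_i-x_i\|$ over all $\delta$-feasible configurations, and by $e_{\rm rank}(\delta)$ the supremum over those of rank three.

Except in Section 3, we make the following assumption for a fixed $\eta\in(0,1/2)$.

**Assumption 2.1.**

- (A1) There is $\varepsilon>0$ such that $\varepsilon\le\|x_i-x_j\|\le\varepsilon/\eta$ for all $ij\in\mathcal E$.
- (A2) Any two edges with a common endpoint make an angle in $[\eta,\pi-\eta]$.
- (A3) For each edge $ij$ and each other path $\Gamma$ from $i$ to $j$, $\ \sum_{kl\in\Gamma}\|x_k-x_l\|^2\ge(1+\eta)\|x_i-x_j\|^2$.
- (A4) Some three anchors have a determinant of absolute value at least $\eta$.

Condition (A2) is a quantitative form of general position. Condition (A3) says that every link is cheaper than any relay route when transmission cost is quadratic in distance. It is used only for the lower bound.

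We call the anchors *surrounding* if their convex hull contains the ball of radius $\eta$ about the origin. We call them *one-sided* if some unit vector $e$ satisfies $\langle x_a,e\rangle\ge\eta$ for all $a\in\mathcal A$. Both situations arise naturally: four uniformly random anchors, as used in [8], lie in a hemisphere with probability $7/8$ [15].

**Lemma 2.1.** *For all small $\eta$, there are networks with arbitrarily large $n$ that satisfy Assumption 2.1, with either surrounding or one-sided anchors.*

The examples are slightly perturbed icosahedral grids; see the Appendix.

The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\eta$ and may change from line to line. We always take $n\ge n_0(\eta)$. When proving upper bounds we may take $\delta\le\delta_0(\eta)$, because no error exceeds 2.

By (A1) and (A2), all degrees are at most $2\pi/\eta$ and every face has area between $c\varepsilon^2$ and $C\varepsilon^2$. Hence

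$$c\varepsilon^{-2}\le n\le C\varepsilon^{-2}.\tag{2.1}$$

The vertices of a face have a determinant of absolute value at least $c\varepsilon^2$, and their cross products have norm $O(\varepsilon)$. Their dual basis therefore has norm $O(1/\varepsilon)$.

Given a configuration and a face $\sigma$, let $A_\sigma:\Re^3\to\Re^q$ be the linear map sending each vertex $x_i$ of $\sigma$ to $u_i$. These maps fit together into a continuous map $u:\Re^3\to\Re^q$ that is linear on the cone over each face. Let $I$ be the inclusion of $\Re^3$ in $\Re^q$, and put

$$B_\sigma:=A_\sigma-I,\qquad B(x):=B_\sigma\ \ (x\in\sigma),\qquad V(x):=u(x)-x=B(x)x.$$

**Lemma 2.2.** *For a $\delta$-feasible configuration, the following statements hold.*

*(i) $\|A_\sigma^TA_\sigma-I_3\|\le C\delta$. Hence $2\langle Bv,v\rangle+\|Bv\|^2=O(\delta)$ for all unit $v\in\Re^3$.*

*(ii) $\langle V(x),x_a\rangle\ge-C\delta$ for all $x\in\mathbb S^2$ and $a\in\mathcal A$.*

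*(iii) Along a unit-speed great circle $x(\cdot)$, for $0\le\theta\le\pi$,*

$$2\langle V,x'\rangle\Big|_0^\theta=\int_0^\theta\big(\|V\|^2-\|Bx'\|^2\big)+O(\delta).\tag{2.2}$$

*Proof.* (i) For vertices $x_i,x_j$ of $\sigma$, we have $x_i^T(A_\sigma^TA_\sigma-I_3)x_j=O(\delta\varepsilon^2)$. The bound on the dual basis gives the claim.

(ii) By (i), the map $\tilde u:=u/\|u\|$ on $\mathbb S^2$ increases spherical distances by a factor of at most $1+C\delta$, and $\|\tilde u-u\|\le C\delta$. Since $\tilde u(x_a)=x_a$, we get $\langle\tilde u(x),x_a\rangle\ge\langle x,x_a\rangle-C\delta$.

(iii) Since $x''=-x$, the derivative of $\langle V,x'\rangle$ is $\langle Bx',x'\rangle-\langle Bx,x\rangle$ almost everywhere. Apply (i) to both terms. □

The three anchors in (A4) have dual basis vectors of norm at most $1/\eta$. Their cone thus contains a cap of angular radius $2\theta_0$, where $\theta_0:=\eta/6$. Every $x$ in this cap is a combination of these anchors with coefficients in $[0,1/\eta]$. Lemma 2.2 (i) and (ii) then give $\|V(x)\|^2=-2\langle V(x),x\rangle+O(\delta)\le C\delta$.

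Take polar coordinates $x(\theta,\varphi)$ about the center of this cap. Using the dual basis of each face, we obtain

$$\|V\|^2\le C\delta,\qquad\|B\|^2\le C\delta/\varepsilon^2\qquad\text{for }\theta\le\theta_0.\tag{2.3}$$

Let $x_\theta$ and $t$ be the unit tangents to the meridians and the parallels. With a bar denoting the mean over $\varphi$, define

$$M(\theta):=\overline{\|V\|^2},\quad N(\theta):=\overline{\|Bx_\theta\|^2},\quad T(\theta):=\overline{\|Bt\|^2},\quad S(\theta):=\int_0^\theta N.$$

Then $E(\theta):=\overline{\|B\|^2}=M+N+T$.

**Lemma 2.3.** *For a $\delta$-feasible configuration, the following statements hold.*

*(i) $M(\theta)+T(\theta)\sin\theta\le C(\delta+S(\theta))$ for $0<\theta<\pi$. Hence the integral of $\|B\|^2$ over the polar cap of radius $\theta\le\pi$ is at most $C(\delta+S(\theta))$.*

*(ii) $S(\theta_0)\le C\sqrt\delta$.*

*(iii) $S(\pi)\le C(\delta+S(2\pi/3))$.*

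*Proof.* At either pole $x_\theta$ has mean zero. Averaging (2.2) over the meridians therefore gives

$$2\overline{\langle V,x_\theta\rangle}=\int_0^\theta(M-N)+O(\delta),\tag{2.4}$$

and the left side vanishes at $\theta=\pi$.

(i) Integrating along meridians and using (2.3), we get $M(\theta)\le C\delta+2\pi S(\theta)$. Next, $\partial_\varphi V=\sin\theta\,Bt$ and $\partial_\varphi t=-(\sin\theta\,x+\cos\theta\,x_\theta)$. Integration by parts in $\varphi$ yields

$$\sin\theta\,\overline{\langle Bt,t\rangle}=\sin\theta\,\overline{\langle V,x\rangle}+\cos\theta\,\overline{\langle V,x_\theta\rangle}.$$

By Lemma 2.2 (i) and (2.4), this becomes

$$T\sin\theta=M\sin\theta+\cos\theta\int_0^\theta(N-M)+O(\delta),$$

which proves (i).

(ii) This follows from (2.3) and (2.4).

(iii) Put $\theta_*=2\pi/3$. For $\theta\ge\theta_*$, the Cauchy–Schwarz inequality gives

$$M(\theta)\le\Big(\sqrt{M(\theta_*)}+\sqrt{(\theta-\theta_*)S(\pi)}\Big)^2\le3M(\theta_*)+\tfrac32(\theta-\theta_*)S(\pi).$$

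Together with (i) and (2.4) at $\theta=\pi$, this implies

$$S(\pi)\le\int_0^\pi M+C\delta\le C(\delta+S(\theta_*))+\frac{\pi^2}{12}S(\pi).$$

Since $\pi^2<12$, the claim follows. □

## 3 Exactness of the SDP relaxation

Assumption 2.1 is not needed in this section. A triangulated flat region cannot buckle when its boundary is held taut, a fact used by Connelly [2] and by Connelly and Gortler [3] for the faces of convex polytopes. The next theorem shows that such a taut region keeps growing until it reaches a convex cycle of edges.

**Theorem 3.1.** *Suppose that the anchors span $\Re^3$, and that no proper convex subset of $\mathbb S^2$ is a union of faces and contains all the anchors. Then $u_i=x_i$, $i=1,\dots,n$, is the only $0$-feasible configuration.*

*Proof.* For $\delta=0$ each $A_\sigma$ is an isometry, so $u$ is nonexpansive on $\Re^3$. Its fixed set $F:=\{x\in\Re^3:u(x)=x\}$ is thus a closed convex cone. It contains the anchors, so it is the closure of its interior.

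If the cone over a face $\sigma$ meets the interior of $F$, then $A_\sigma=I$ on an open set, and that whole cone lies in $F$. Hence $F\cap\mathbb S^2$ is a union of faces. The hypothesis forces $F=\Re^3$. □

**Corollary 3.1.** *Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^2$, let $\mathcal E$ be the edge set of their Delaunay triangulation, and let $\{1,2,3\}\subseteq\mathcal A$. With probability tending to one, the true Gram matrix is the unique solution of (1.2) for noiseless data.*

*Proof.* Put $r_n=\log n/\sqrt n$. With probability tending to one, every cap of radius $r_n/2$ contains a point in its interior, so all edges have length at most $r_n$. With probability tending to one, the distance from $x_1$ to $x_2$ is also at least $1/\log n$.

Suppose that a proper convex union of faces contains the anchors. Its perimeter is at least $1/\log n$, so its boundary is a cycle of $L\ge1/(r_n\log n)$ edges. The exterior angles are nonnegative and sum to at most $2\pi$. Some three consecutive ones are therefore at most $6\pi/L$.

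This gives five distinct points forming a path with four steps of length at most $r_n$ and three turns of size $O(r_n\log n)$. The expected number of such 5-tuples is $O\big(n^5r_n^8(r_n\log n)^3\big)=o(1)$. Theorem 3.1 now applies. □

## 4 Error bounds for the SDP relaxation

### 4.1 Upper bounds

Surrounding anchors hold the whole sphere taut.

**Theorem 4.1.** *Under Assumption 2.1, if the anchors are surrounding, then $e_{\rm sdp}(\delta)\le C\delta$.*

*Proof.* If $PV(x)\ne0$, then $-\eta PV(x)/\|PV(x)\|$ is a convex combination of anchors. Lemma 2.2 (ii) gives $\eta\|PV(x)\|\le C\delta$. □

For other anchors we must follow the growth of the taut region. The next lemma shows that, under (A2), the derivative of $V$ in any single direction controls all the folds at a vertex.

**Lemma 4.1.** *Let $B_1,\dots,B_d$ be the values of $B$ on the faces around a vertex $x_i$, and let $v$ be a unit tangent vector at $x_i$. Then*

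$$\max_{k,l}\|B_k-B_l\|\le C\max_k\|B_kv\|.$$

*Proof.* Order the faces cyclically. The maps $B_k$ and $B_{k+1}$ agree on the plane of their common edge. Thus $B_{k+1}-B_k=\xi_k\nu_k^T$, where $\nu_k$ is a unit normal to that plane, and

$$\|\xi_k\|\,|\langle\nu_k,v\rangle|\le2\max_l\|B_lv\|.$$

By (A2), at most one index $k$ has $|\langle\nu_k,v\rangle|<\sin(\eta/2)$. This bounds all but one of the $\xi_k$. The remaining one is bounded because $\sum_k\xi_k\nu_k^T=0$. □

**Theorem 4.2.** *Under Assumption 2.1, $e_{\rm sdp}(\delta)\le\exp(Cn^{1/3})\,\delta$. In particular, the relaxation is exact for noiseless data.*

*Proof.* Let $\theta_0\le\theta\le3\pi/4$, $x=x(\theta,\varphi)$ and $y=x(\theta-\varepsilon,\varphi)$. The faces containing $x$ and $y$ are joined by a chain of $O(1)$ faces in which consecutive faces share a vertex. Apply Lemma 4.1 at each such vertex $x_i$ with $v=t(x_i)$. Since $t$ is Lipschitz away from the poles and each face has area at least $c\varepsilon^2$, we obtain

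$$\|B(x)-B(y)\|^2\le\frac C{\varepsilon^2}\int_{\{z\in\mathbb S^2:\ \|z-x\|\le C\varepsilon\}}\big(\|Bt\|^2+\varepsilon^2\|B\|^2\big).$$

Averaging over $\varphi$ and using Lemma 2.3 (i) gives

$$\Big(\sqrt{E(\theta)}-\sqrt{E(\theta-\varepsilon)}\Big)^2\le\frac C\varepsilon\int_{\theta-C\varepsilon}^{\theta+C\varepsilon}(T+\varepsilon^2E)\le C\big(\delta+S(\theta+C\varepsilon)\big).\tag{4.1}$$

Let $\lambda\le1/\varepsilon$ be a large number, and set

$$Z:=\max_{0\le\theta\le3\pi/4}e^{-\lambda\theta}S(\theta).$$

By Lemma 2.3 (iii), $S(\pi)\le C\delta+CZe^{2\pi\lambda/3}$. Since $2\pi/3<3\pi/4$, it follows for large $\lambda$ that

$$S(\theta)\le C\delta+Ze^{\lambda\theta},\qquad\forall\theta\in[0,\pi].\tag{4.2}$$

Insert (4.2) in (4.1) and take square roots. Sum over $\theta,\theta-\varepsilon,\theta-2\varepsilon,\dots$ until the range of (2.3) is reached. The resulting geometric series gives

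$$\sqrt{E(\theta)}\le\frac{C\sqrt\delta}\varepsilon+\frac{C\sqrt Z\,e^{\lambda\theta/2}}{\lambda\varepsilon},\qquad0\le\theta\le3\pi/4.$$

Since $N\le E$, squaring and integrating yields

$$Z\le\frac{C_1\delta}{\varepsilon^2}+\frac{C_1Z}{\lambda^3\varepsilon^2},$$

where $C_1$ does not depend on $\lambda$. Choose $\lambda=(2C_1)^{1/3}\varepsilon^{-2/3}$, so that $Z\le2C_1\delta/\varepsilon^2$. By (4.2), Lemma 2.3 (i) and (2.1),

$$\max_\sigma\|B_\sigma\|^2\le\frac C{\varepsilon^2}\int_{\mathbb S^2}\|B\|^2\le C\varepsilon^{-4}e^{\pi\lambda}\delta\le\exp(Cn^{1/3})\,\delta.$$

Finally, apply (2.2) along a shortest arc from an anchor $x_a$ to an arbitrary point $x$. We have $V(x_a)=0$, and at the endpoint $x_a=\cos\theta\,x-\sin\theta\,x'$. Together with Lemma 2.2 (i), this gives

$$|\langle V(x),x_a\rangle|\le C\big(\delta+\max_\sigma\|B_\sigma\|^2\big).$$

By (A4), the same bound holds for $\|PV(x)\|$. □

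### 4.2 A matching lower bound

We now show that the exponent in Theorem 4.2 is attained by every network with one-sided anchors that satisfies Assumption 2.1.

**Theorem 4.3.** *Under Assumption 2.1, suppose that the anchors are one-sided. For every $\delta>0$, there is a $\delta$-feasible configuration such that*

$$\|\hat x_i-x_i\|\ge c\min\{1,\exp(cn^{1/3})\,\delta\}$$

*for at least $cn$ indices $i$.*

As in Nash's construction of isometric embeddings [9], we first shorten all lengths and then restore them in extra coordinates. The shortening is exponentially small near the anchors and grows at a rate $\lambda$. The restoration will be possible as long as $\lambda^3\varepsilon^2$ is small.

In this subsection $(\theta,\varphi)$ are polar coordinates about the vector $e$ in the definition of one-sided anchors, and we take $e=e_3$. All anchors then have $\theta\le\theta_1:=\arccos\eta$.

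**Lemma 4.2.** *For every large $\lambda\le1/\varepsilon$, there are smooth maps $b:\mathbb S^2\to(0,1/2]$ and $\Phi:\mathbb S^2\to\mathbb S^3\subset\Re^4$ with the following properties.*

*(i) For $\theta\le\theta_1$, $b$ equals a constant $b_-\le e^{-c\lambda}$, and $\Phi(x)=(\sqrt{1-b_-}\,x,\sqrt{b_-})$.*

*(ii) $\|x\times P\Phi(x)\|\ge c$ whenever $|\theta-\pi/2|\le c$.*

*(iii) With $b_i:=b(x_i)$, every edge $ij$ satisfies $b_j=b_i(1+O(\lambda\varepsilon))$ and*

$$\langle\Phi(x_i),\Phi(x_j)\rangle-\langle x_i,x_j\rangle=\tfrac12\sqrt{b_ib_j}\,\|x_i-x_j\|^2\big(1+O(\lambda^3\varepsilon^2+\lambda\varepsilon)\big).$$

*Proof.* *The function $b$.* Let $J=[\theta_1,\theta_1+\tau]$, where $\tau\le\eta/4$ will be fixed below in terms of $\eta$. Take a smooth $\chi$ with values in $[0,1]$, supported in the interior of $J$ and equal to 1 on its middle half. Define $b=b(\theta)$ by

$$b(0)=b_-:=e^{-\lambda\tau/4},\qquad b'=\tau\chi f,\qquad f(\theta):=\frac1{1+e^{-\lambda(\theta-\theta_1-\tau/2)}}.$$

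On the first quarter of $J$ we have $f\le b_-\le b$. On the middle half we have $0\le b''\le\lambda b'$, which integrates to $b'\le\lambda b$. On the last quarter we have $b\ge\tau^2/8$. Therefore

$$0\le b'\le\min\{\tau,C\lambda b\},\qquad|b''|\le C\lambda(b+b').\tag{4.3}$$

To the right of $J$, $b$ equals a constant $b_+\in[\tau^2/8,2\tau^2]$.

*The map $\Phi$.* Put $s=\sqrt{1-b}$, $\rho=s\sin\theta$ and

$$F:=s^2(1-\rho^2)-\rho'^2=s^2b\sin^2\theta+b'\sin\theta\cos\theta-\frac{b'^2\sin^2\theta}{4s^2}.$$

Outside $J$ we have $F=s^2b\sin^2\theta$. On $J$ we have $\cos\theta\ge\eta/2$ and $\sin\theta\ge1/2$, so

$$c(b+b')\le F\le b+b'\qquad\text{on }J.\tag{4.4}$$

Define $\psi$ by $\psi(0)=\arcsin\sqrt{b_-}$ and $\psi'=\sqrt F/(1-\rho^2)$, and set

$$\Phi:=\big(\rho\cos\varphi,\ \rho\sin\varphi,\ \sqrt{1-\rho^2}\cos\psi,\ \sqrt{1-\rho^2}\sin\psi\big).$$

The squared speed along a meridian is $\rho'^2/(1-\rho^2)+(1-\rho^2)\psi'^2=s^2$. Hence $\Phi$ is conformal with factor $s\le1$.

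Where $b$ is constant, the polar angle $\psi_b(\theta)$ of the planar vector $(s\cos\theta,\sqrt b)$ solves the equation for $\psi'$. This proves (i). It also shows that, to the right of $J$, $\Phi$ is the map $x\mapsto(sx,\sqrt{b_+})$ followed by a rotation of the last two coordinates through the angle

$$\alpha=\psi(\theta_1+\tau)-\psi_{b_+}(\theta_1+\tau).$$

In particular, $\Phi$ is smooth at both poles.

*Statement (ii).* By (4.4), $0\le\psi'\le8\sqrt\tau/\eta^2$ on $J$. Thus

$$0\le\psi(\theta_1+\tau)\le8\tau^{3/2}/\eta^2+C\sqrt{b_-},\qquad\tau/3\le\sqrt{b_+}\le\psi_{b_+}(\theta_1+\tau)\le\pi/2.$$

Fix $\tau$ so small that $-\pi/2\le\alpha\le-\tau/6$ for large $\lambda$. On the equator,

$$P\Phi(x)=sx+\sqrt{b_+}\,|\sin\alpha|\,e_3.$$

Since $\Phi$ is 1-Lipschitz, (ii) follows.

*Statement (iii).* Let $\kappa_1$ and $\kappa_2$ be the principal curvatures of the surface $\Phi$ in $\mathbb S^3$, along the parallels and the meridians. A parallel has Euclidean curvature $1/\rho$ and geodesic curvature $\rho'/(s\rho)$ in the surface. This fact and the Gauss equation give

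$$\kappa_1^2=\frac1{\rho^2}-1-\frac{\rho'^2}{s^2\rho^2}=\frac F{s^2\rho^2},\qquad1+\kappa_1\kappa_2=\frac{1-\Delta\log s}{s^2},$$

where $\Delta$ is the Laplacian of $\mathbb S^2$. Outside $J$ we get $\kappa_1^2=\kappa_2^2=b/s^2$. On $J$, (4.3) and (4.4) show that $\kappa_1^2$ is comparable to $b+b'$ and that $|\kappa_1\kappa_2|\le C\lambda(b+b')$. Hence, everywhere,

$$\kappa_1^2+\kappa_2^2\le C\lambda^2(b+b')\le C\lambda^3b.$$

By (4.3), $b$ varies by a factor $1+O(\lambda\varepsilon)$ along an edge $ij$. By conformality, the image of the edge has geodesic curvature $O(b')$ in the surface. Its curvature in $\mathbb S^3$ is therefore bounded by a number $\kappa$ with $\kappa^2\le C\lambda^3b_i$.

Parametrize this image by arc length as $\gamma(r)$, $0\le r\le L$. The vector $\gamma''+\gamma$ has norm at most $\kappa$ and is orthogonal to $\gamma$ and $\gamma'$. Moreover, $\gamma(0)=\cos r\,\gamma(r)-\sin r\,\gamma'(r)+O(\kappa r^2)$. So $y(r):=\langle\gamma(r),\gamma(0)\rangle$ satisfies $y''+y=O(\kappa^2r^2)$, with $y(0)=1$ and $y'(0)=0$. It follows that

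$$\langle\Phi(x_i),\Phi(x_j)\rangle=\cos L+O(\lambda^3b_i\varepsilon^4).$$

If the edge has spherical length $\ell$, then $L=\ell\sqrt{1-\tilde b}$ for some value $\tilde b$ of $b$ on the edge. Hence $\cos L-\cos\ell=\frac12\tilde b\,\ell^2(1+O(\varepsilon^2))$, which proves (iii). □

To restore the lengths we use a theorem of Seymour [11]; see also [6, Section 27.3]. It states that if a graph has no $K_5$ minor, and nonnegative edge weights $w$ satisfy $w_e\le\sum_{f\in\Gamma\setminus\{e\}}w_f$ for every cycle $\Gamma$ and every $e\in\Gamma$, then $w$ is a nonnegative combination of incidence vectors of cuts.

*Proof of Theorem 4.3.* Let $w_{ij}:=\|x_i-x_j\|^2/\varepsilon^2-\eta/2$. By (A1), (A3) and $(1-\eta/2)(1+\eta)\ge1$, these weights satisfy the cycle inequalities. The graph is planar, so Seymour's theorem applies. Using one coordinate for each cut, we obtain vectors $g_i$ with $\|g_i-g_j\|^2=w_{ij}$ for $ij\in\mathcal E$.

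For a large constant $K$, define

$$H^0:=\frac\eta4I_n+K\Big(\exp\big(-\|g_i-g_j\|^2/(2K)\big)\Big)_{i,j=1}^n.$$

The Gaussian kernel is positive semidefinite [10], so $H^0\succeq(\eta/4)I_n$. The diagonal entries of $H^0$ equal $K':=K+\eta/4$, and

$$H^0_{ij}=K'-\frac{\|x_i-x_j\|^2}{2\varepsilon^2}+O(1/K),\qquad ij\in\mathcal E.\tag{4.5}$$

Apply Lemma 4.2 with $\lambda=c_1\varepsilon^{-2/3}$, and put $k_i:=K'\varepsilon^2b_i$. Let $H$ agree with $H^0$ except on the edges, where it is defined by

$$\varepsilon^2\sqrt{b_ib_j}\,H_{ij}=\langle x_i,x_j\rangle-\sqrt{(1-k_i)(1-k_j)}\,\langle\Phi(x_i),\Phi(x_j)\rangle.\tag{4.6}$$

For fixed $K$ and $c_1$, as $\varepsilon\to0$ we have, uniformly over the edges,

$$\Big(1-\sqrt{(1-k_i)(1-k_j)}\Big)\langle\Phi(x_i),\Phi(x_j)\rangle=K'\varepsilon^2\sqrt{b_ib_j}\,(1+o(1)).$$

Together with Lemma 4.2 (iii) and (4.5), this gives

$$|H_{ij}-H^0_{ij}|\le C/K+Cc_1^3+o(1).$$

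The degrees are bounded. So for large $K$, small $c_1$ and small $\varepsilon$, each row of $H-H^0$ has absolute sum at most $\eta/4$. Hence $H\succeq0$, say $H_{ij}=\langle h_i,h_j\rangle$.

The vectors

$$u_i:=\big(\sqrt{1-k_i}\,\Phi(x_i),\ \varepsilon\sqrt{b_i}\,h_i\big)$$

have unit length, and by (4.6) they reproduce every edge length exactly. By Lemma 4.2 (i), $\|u_a-x_a\|\le C\sqrt{b_-}$ for each anchor. Replacing $u_a$ by $x_a$ changes the squared edge lengths by relative amounts at most $C\varepsilon^{-2}\sqrt{b_-}$. By (2.1), the result is a $\delta_*$-feasible configuration with $\delta_*=\exp(-cn^{1/3})$.

The band in Lemma 4.2 (ii) contains at least $cn$ vertices that are not anchors, and $\|x_i\times Pu_i\|\ge c$ for each of them.

Finally, let $\omega=\min\{1,\delta/\delta_*\}$. Take the convex combination in $\mathcal W$ of this configuration, with weight $\omega$, and the true one. It is $\delta$-feasible, and its projections $(1-\omega)x_i+\omega Pu_i$ have norm at most one. For the vertices just described, its estimates thus satisfy

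$$\|\hat x_i-x_i\|\ge\|x_i\times\hat x_i\|\ge\omega\|x_i\times Pu_i\|\ge c\,\omega.\qquad\square$$

**Remark 4.1.** The configuration above does not depend on the measurements. For any data, including noiseless data, its residuals differ from those of the true configuration by at most $\exp(-cn^{1/3})$.

## 5 An error bound for the rank-constrained model

The configuration of Theorem 4.3 is built from folds that start out exponentially small. In rank three there are no small folds, since a face either keeps or reverses its orientation.

**Theorem 5.1.** *Under Assumption 2.1, $e_{\rm rank}(\delta)\le C\delta$.*

*Proof.* Now each $A_\sigma$ is a $3\times3$ matrix within $C\delta$ of an orthogonal one. Call $\sigma$ *reversed* if $\det A_\sigma<0$, and call an edge a *crease* if exactly one of its two faces is reversed.

On a reversed face $A_\sigma$ has a negative eigenvalue, so $\|B_\sigma\|\ge1$. By Lemma 2.3 (i) and (ii), the reversed faces cover an area of at most $C\sqrt\delta$ in the cap $\theta\le\theta_0$ of Section 2.

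Suppose that a crease exists. We use an approximate form of the angle condition for flat foldings [5]. The angles of the image triangles differ from the original ones by $O(\delta)$. At each vertex, their sum, signed by orientation, is a multiple of $2\pi$. At an endpoint of a crease both signs occur, so by (A2) this multiple is zero. The original angles of each sign thus total $\pi+O(\delta)$. Every sector between consecutive creases has angle at most $\pi+C\delta$, and hence at most $\pi-\eta$ by (A2).

Cut the sphere along the creases and consider any piece. All its exterior angles are at least $\eta$. By the Gauss–Bonnet theorem, the piece is a disc with at most $2\pi/\eta$ boundary edges and area at most $2\pi$. Its diameter is therefore $O(\varepsilon)$.

So every point of the sphere lies within $O(\varepsilon)$ of a reversed face. The reversed faces then cover an area of at least $c$ in the cap $\theta\le\theta_0$. For small $\delta$ this is a contradiction.

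Thus there are no creases, and the image angles at each vertex sum to exactly $2\pi$. The map $\tilde u=u/\|u\|$ is then a local homeomorphism of $\mathbb S^2$, and hence a homeomorphism. By Lemma 2.2 (i), both $\tilde u$ and its inverse are $(1+C\delta)$-Lipschitz. It follows that $|\langle u_i-x_i,x_a\rangle|\le C\delta$ for all $i$ and all anchors. By (A4), $\|u_i-x_i\|\le C\delta$. □

We close by returning to the two optimization problems.

**Corollary 5.1.** *Let Assumption 2.1 hold, and let the data $d_{ij}$ have relative errors at most $\delta\le1$.*

*(i) Every global minimizer of (1.1) satisfies $\max_i\|\hat x_i-x_i\|\le C\sqrt n\,\delta$.*

*(ii) If the anchors are surrounding, every minimizer of (1.2) satisfies $\max_i\|\hat x_i-x_i\|\le Cn\delta$.*

*(iii) If the anchors are one-sided, there are data with $\delta=\exp(-cn^{1/3})$ for which (1.2) has a minimizer with objective value zero and root mean square error at least $c$.*

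*Proof.* The true configuration has at most $3n-6$ nonzero residuals, each of size $O(\delta\varepsilon^2)$. A global minimizer of (1.1) is therefore $C\sqrt n\,\delta$-feasible, and a minimizer of (1.2) is $Cn\delta$-feasible. Statements (i) and (ii) follow from Theorems 5.1 and 4.1. For (iii), take as data the spherical edge lengths of the $\delta_*$-feasible configuration in the proof of Theorem 4.3. □

**Remark 5.1.** Statement (iii) concerns some minimizer, not every minimizer. Also, Assumption 2.1 does not cover random Delaunay triangulations. For these we have proved exactness only, and their noise amplification remains open.

## A Appendix

*Proof of Lemma 2.1.* Take a regular icosahedron with circumradius 1. Its inradius is $r_0=0.794\ldots$. Divide its faces into equilateral triangles with a small side $\ell$, and project radially onto $\mathbb S^2$.

At a point $y$ of a face, the projection stretches a unit vector $v$ parallel to that face by the factor $\|y\times v\|/\|y\|^2$. Here $r_0\le\|y\times v\|\le\|y\|\le1$. So all edges have lengths comparable to $\ell$, and two edges with a common endpoint have length ratio at most $1/r_0+o(1)<1.27$.

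Now move the vertices one at a time, each by at most $\ell/1000$. The result is still a triangulation, and the ratio above stays below $1.3$. This gives (A1). Any other path between the ends of an edge contains two edges adjacent to it, and $2/1.3^2>1.1$. This gives (A3). The ratio bound also keeps the face angles bounded below, so distinct neighbors of a vertex are at distance at least a fixed multiple of $\ell$.

Each vertex belongs to at most 45 paths of two edges. When the last vertex of such a path is moved, place it at distance at least $c_0\ell$ from the great circle through the other two. For a small absolute constant $c_0$, the 45 excluded strips cannot cover the available disc. The three vertices of every such path then have a determinant of absolute value at least a fixed multiple of $\ell^2$, which gives (A2).

For surrounding anchors, choose vertices nearest to those of a regular tetrahedron. For one-sided anchors, choose vertices nearest to $e_1,e_2,e_3$. Condition (A4) holds in both cases. □

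## References

[1] P. Biswas and Y. Ye. Semidefinite programming for ad hoc wireless sensor network localization. In *Proceedings of IPSN*, pages 46–54. ACM, 2004.

[2] R. Connelly. The rigidity of certain cabled frameworks and the second-order rigidity of arbitrarily triangulated convex surfaces. *Adv. Math.*, 37:272–299, 1980.

[3] R. Connelly and S. J. Gortler. Prestress stability of triangulated convex polytopes and universal second-order rigidity. *SIAM J. Discrete Math.*, 31:2735–2753, 2017.

[4] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. *Math. Program.*, 2026. arXiv:2507.15662.

[5] E. D. Demaine and J. O'Rourke. *Geometric Folding Algorithms*. Cambridge University Press, 2007.

[6] M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[7] A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. *Found. Comput. Math.*, 13:297–345, 2013.

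[8] T. Liu, Z. Lu, X. Chen, and Y.-H. Dai. An exact penalty method for semidefinite-box constrained low-rank matrix optimization problems. *IMA J. Numer. Anal.*, 40:563–586, 2020. Equation numbers refer to the version of October 11, 2018.

[9] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

[10] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

[11] P. D. Seymour. Matroids and multicommodity flows. *European J. Combin.*, 2:257–290, 1981.

[12] A. M.-C. So and Y. Ye. Theory of semidefinite programming for sensor network localization. *Math. Program.*, 109:367–384, 2007.

[13] D. Shamsi, N. Taheri, Z. Zhu, and Y. Ye. Conditions for correct sensor network localization using SDP relaxation. In *Discrete Geometry and Optimization*, Fields Inst. Commun. 69. Springer, 2013.

[14] P. Tseng. Second-order cone programming relaxation of sensor network localization. *SIAM J. Optim.*, 18:156–185, 2007.

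[15] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 11:109–111, 1962.

[16] Z. Zhu, A. M.-C. So, and Y. Ye. Universal rigidity and edge sparsification for sensor network localization. *SIAM J. Optim.*, 20:3059–3081, 2010.

[17] L. Yan and H. Zhao. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531, 2026.
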